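\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\les}{\lesssim}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}{\hat\sigma}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title[Regular graphs of large degree over two random point sets]{Minimum weight regular graphs of large degree\\ over two random point sets}
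\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60D05, 90C27, 49Q22, 60G50}
\keywords{Factor problem, matching problem, optimal transport, geometric probability}

\begin{document}

\begin{abstract}
We consider the cheapest $\kappa$-regular bipartite graph, connected or not, between two uniform samples in a cube of $\R^d$, where an edge costs the $p$-th power of its length. For $d\ge3$ and $1\le p<d$ the rescaled cost is known to converge to a constant, whose value is unknown. We compute the first two terms of this constant as $\kappa$ grows. The second one is a Green function of the random walk with steps of unit length. The same number determines the minimizers: the probability that a pair is an edge falls from one to zero along a Gaussian profile, which does not depend on $p$. In the plane, where the walk is recurrent, we obtain for growing degrees a logarithmic correction together with its constant term. The expansions hold for every $p\ge1$.

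The proofs combine a linearization of the dual problem with a Poincar\'e inequality on the graph of the pairs whose length is nearly critical.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Limit theorems for optimization problems on random points go back to Beardwood, Halton and Hammersley \cite{BHH}, who showed that the shortest tour through $n$ uniform points of the unit cube has length asymptotic to a constant times $n^{1-1/d}$. Their method, subadditivity, applies to many other problems. It shows that the constant exists, but says little about its value or about the minimizers.

We are concerned with problems over two point sets. Let $(X_i)_{i=1}^n$ and $(Y_j)_{j=1}^n$ be independent uniform points in $[0,1]^d$, which we call red and blue. A \emph{$\kappa$-factor} is a set $H$ of pairs $(i,j)$ in which every red and every blue index occurs exactly $\kappa$ times. Its cost is
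\[
\cost(H)=\sum_{(i,j)\in H}|X_i-Y_j|^p .
\]
We write $\C^p_\kappa$ for the minimum cost, either among all $\kappa$-factors or, if $\kappa\ge2$, among the connected ones. All our statements apply to both versions. For $\kappa=1$ this is the assignment problem, and the connected version with $\kappa=2$ is the bipartite travelling salesperson problem.

Local imbalances between the two colours make these problems harder than those over one point set. In the plane they cause a logarithmic correction \cite{AKT}. For the assignment problem on the torus, its coefficient was predicted for $p=2$ by a PDE ansatz \cite{CLPS}, confirmed in \cite{AST}, and recently identified for all $p\ge1$ in \cite{AGGT}. For $d\ge3$ there is no such correction. Extending the theory of Barthe and Bordenave \cite{BaBo}, which covers $p<d/2$, Goldman and Trevisan \cite[Theorem 1.1 and Proposition 5.1]{GT} proved that for $1\le p<d$, almost surely and in expectation,
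\begin{equation}\label{eq:GT}
\lim_{n\to\infty}n^{\frac pd-1}\C^p_\kappa=\beta_\kappa(p,d)\in(0,\infty).
\end{equation}
None of these constants is known. For $\kappa=1$ there are asymptotics as $d\to\infty$ \cite{Tal} and numerical estimates \cite{HBM,CLPS}, and exact values are available in mean field models, where the edge costs are independent \cite{Was}. The PDE ansatz does not predict the constant when $d\ge3$, since it leads to a divergent integral whose value depends on an unspecified cutoff \cite[Eq.~(21)]{CLPS}.

The limit \eqref{eq:GT} provides one constant for each degree, and we ask how it depends on $\kappa$. The leading order is easy to guess. Let $\omega$ be the volume of the unit ball and set
\[
r=\Big(\frac{\kappa}{\omega n}\Big)^{1/d}.
\]
The geometric graph, which joins all red--blue pairs at distance at most $r$, has average degree about $\kappa$. It is not regular, however: its degrees fluctuate by $\sqrt\kappa$, and an excess of one colour cannot be corrected locally. What is the price of making this graph regular, and which edges have to change? To our knowledge these questions have not been considered before. Both turn out to have explicit answers.

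\subsection{Main results}
Let $\sigma$ be the uniform probability measure on the unit sphere, and let $\hs$ and $\hat b$ be the characteristic functions of $\sigma$ and of the uniform probability measure on the unit ball. Define
\begin{equation}\label{eq:Gd}
G_d=\frac{\omega}{(2\pi)^d}\int_{\R^d}\frac{\hat b(k)^2}{1-\hs(k)^2}\,dk=\sum_{j=0}^\infty\PP(|W_{2j}|\le1).
\end{equation}
Here $(W_j)$ is the random walk with step law $\sigma$, started uniformly in the unit ball. The second equality follows from the geometric series and Plancherel's identity. The number $G_d$ is finite exactly when $d\ge3$.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $p\ge1$. There exist $C$ and $\kappa_0$, depending only on $d$ and $p$, such that for all $\kappa\ge\kappa_0$ and $n\ge\kappa^{4d}$,
\[
\bigg|\frac{\EE[\C^p_\kappa]}{nr^p}-\frac{d}{d+p}\,\kappa-\frac pd\,G_d\bigg|\le C\,\frac{(\log\kappa)^5}{\kappa^{1/4}}.
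\]
In particular, if $p<d$, the constants in \eqref{eq:GT} satisfy
\begin{equation}\label{eq:beta}
\beta_\kappa(p,d)=\Big(\frac\kappa\omega\Big)^{\frac pd}\bigg(\frac{d}{d+p}\,\kappa+\frac pd\,G_d+O\Big(\frac{(\log\kappa)^5}{\kappa^{1/4}}\Big)\bigg).
\end{equation}
\end{theorem}

\begin{remark}
Joining each red point to its $\kappa$ nearest blue points gives the elementary bound $\beta_\kappa\ge\omega^{-s}\Gamma(\kappa+1+s)/((1+s)\Gamma(\kappa))$, where $s=p/d$. This bound has the expansion \eqref{eq:beta} with $1/2$ in place of $G_d$, whereas $G_d>1$. For instance, by numerical quadrature,
\[
G_3=\frac6\pi\int_0^\infty\frac{(\sin t-t\cos t)^2}{t^2(t^2-\sin^2t)}\,dt\approx1.835 .
\]
\end{remark}

\begin{remark}
The integrand in \eqref{eq:Gd} behaves like $d/|k|^2$ near the origin. For $p=2$ this reproduces the ansatz of \cite{CLPS}, and Theorem \ref{thm:main} identifies the missing cutoff at large degree.
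\end{remark}

The second result describes the minimizers.

\begin{theorem}\label{thm:shape}
Let $d\ge3$, $\kappa\to\infty$ and $n\ge\kappa^{4d}$. For $p\ge1$, let $H_p$ be any measurably chosen minimizer for $\C^p_\kappa$.
\begin{itemize}
\item[(i)] If $Z$ is a centred Gaussian variable of variance $2G_d$, then for every $t\in\R$,
\[
\frac1{n\sqrt\kappa}\,\EE\big[\#\{(i,j)\in H_p:\ n\omega|X_i-Y_j|^d>\kappa+t\sqrt\kappa\}\big]\to\EE[(Z-t)_+].
\]
\item[(ii)] For all fixed $p,p'\ge1$, one has $\EE\big[|H_p\triangle H_{p'}|\big]=O\big(n\kappa^{3/8}(\log\kappa)^{5/2}\big)$.
\end{itemize}
\end{theorem}

There are asymptotically $n\sqrt\kappa$ red--blue pairs per unit of $t$. Hence (i) says, in integrated form, that a pair at level $t$ is an edge with probability $\PP(Z>t)$. In particular a vertex has on average about $\sqrt{G_d\kappa/\pi}$ edges longer than $r$. By (ii), all but a vanishing fraction of these edges are the same for any two exponents.

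In the plane the series in \eqref{eq:Gd} diverges, and the size of the domain enters the expansion. With $J_0,J_1$ the Bessel functions, set
\begin{gather*}
c_1=\lim_{R\to\infty}\bigg(\frac2\pi\sum_{j\in\N_0^2,\ 0<|j|\le R}\frac1{|j|^2}-\log R\bigg),\\
c_2=\int_0^\infty\bigg(\frac{2J_1(t)^2}{1-J_0(t)^2}-I_{\{t\le1\}}\bigg)\frac{dt}t .
\end{gather*}

\begin{theorem}\label{thm:plane}
Let $d=2$ and $p\ge1$. If $n\to\infty$ with $\kappa/(\log n)^{20}\to\infty$ and $\kappa^3/n\to0$, then
\[
\frac{\EE[\C^p_\kappa]}{nr^p}=\frac{2}{2+p}\,\kappa+\frac p4\log\frac n{\pi\kappa}+\frac p2(c_1+c_2)+o(1).
\]
\end{theorem}

Thus the correction is linear in the logarithm for every $p$, in contrast with the factor $(\log n)^{p/2}$ of the assignment problem.

\subsection{Comments on the proof technique}
The $\kappa$-factor problem is a transport problem with a capacity constraint, so its minimizers are described by a threshold rule involving two dual potentials; see \cite{KMS} for the continuous theory. Rescale so that $r=1$, and join $x$ to $y$ when $|x-y|^d\le1+u(x)+v(y)$. Only pairs at distance close to $1$ are affected by $u$ and $v$. To first order, the degree constraints therefore read
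\begin{equation}\label{eq:lin}
u+Sv=-\xi,\qquad v+Su=-\zeta,
\end{equation}
where $Sf=f*\sigma$ and $\xi,\zeta$ are the relative excess degrees in the geometric graph. Linearizing the constraints is the idea of \cite{CLPS,AST}, and \eqref{eq:lin} replaces their Poisson equation. The general plan of guessing the potentials and then correcting the marginals is also used for regularized transport between deterministic measures, see \cite{CGN} and the references therein.

The main difficulty is the correction. The threshold graph has degree errors of order $\kappa^{1/4}$, up to logarithms, while the term we compute is worth only a bounded number of edges per vertex. The errors must therefore be removed using only pairs of nearly critical length, which form a sparse random graph. We prove a Poincar\'e inequality on this graph, using the fact that nearby vertices of one colour have many common neighbours. To show that the errors do not accumulate over long distances, we compare the threshold graph with a signed measure whose marginals are exact by \eqref{eq:lin}.

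These arguments require $\kappa\ge(\log n)^{20}$. To let $n\to\infty$ at fixed $\kappa$, we move the points slightly, so that each box of a fine partition contains equally many points of the two colours. The coupling is a variant of the recursive construction of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. Connectedness is obtained by the local merging of \cite[Section 3.4]{GT}.

\subsection{Further questions}
\begin{enumerate}
\item We do not expect the error in \eqref{eq:beta} to be sharp. Is the next term in the bracket of order $1/\kappa$, and can it be computed?
\item In the plane, the first two terms in Theorem \ref{thm:plane} become comparable when $\kappa$ is of order $\log n$. Our proof does not reach this range, in which one expects a crossover to the nonlinear behaviour found in \cite{AGGT}.
\item For a single point set, \eqref{eq:lin} is formally replaced by $u+Su=-\xi$, which has no singularity at low frequencies. Does an analogue of \eqref{eq:beta} hold for all $d\ge2$?
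\end{enumerate}

\subsection{Structure of the paper}
Section \ref{sec:prelim} contains preliminary facts, and Section \ref{sec:lin} studies the system \eqref{eq:lin}. In Section \ref{sec:box} we construct almost optimal factors when $n$ is not too large, and in Section \ref{sec:main} we deduce the three theorems. The construction rests on two propositions about the degrees of threshold graphs, which are proved in Section \ref{sec:deg}.

\section{Notation and preliminary results}\label{sec:prelim}

\subsection{General notation}
We fix $d\ge2$ and $p\ge1$, and set $s=p/d$. The constants in $\les$, $\sim$ and $O(\cdot)$ depend only on $d$ and $p$ unless indicated. We write $I_A$ for an indicator function.

From now on all lengths are divided by $r$. The points are then uniform in $Q=[0,L]^d$ with $L=1/r$, the cost is divided by $r^p$, and each colour has intensity
\[
\lambda=n/L^d=\kappa/\omega .
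\]
We also write $\lambda$ for the measure $\lambda\,dx$. Norms $\|\cdot\|_2$ are taken with respect to Lebesgue measure on $Q$. We partition $Q$ into congruent cubes of diameter in $[1/4,1/2]$, called \emph{cells}.

\subsection{Factors and duality}
Put $T(x,y)=(|x-y|^p-1)/s$ and $T_{ij}=T(X_i,Y_j)$. A \emph{fractional factor} is a matrix $\pi\in[0,1]^{n\times n}$ whose row and column sums equal $\kappa$. Its cost is $\cost(\pi)=\kappa n+s\sum T_{ij}\pi_{ij}$. By total unimodularity, it is a convex combination of $\kappa$-factors, which are then contained in its support. For any numbers $a_i,a'_j$, called potentials, we have
\begin{equation}\label{eq:dual}
\sum_{i,j}T_{ij}\pi_{ij}=\kappa\Big(\sum_ia_i+\sum_ja'_j\Big)-\sum_{i,j}(a_i+a'_j-T_{ij})_++\gap(\pi),
\end{equation}
where
\[
\gap(\pi)=\sum_{i,j}\Big(\pi_{ij}(T_{ij}-a_i-a'_j)_++(1-\pi_{ij})(a_i+a'_j-T_{ij})_+\Big)\ge0 .
\]
Thus $\cost(\pi)-s\gap(\pi)$ does not depend on $\pi$, and it is a lower bound for the minimum cost. The same identity holds on a bipartite graph with multiple edges.

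\begin{lemma}\label{lem:connect}
Let $H$ be a $\kappa$-factor with $\kappa\ge2$, let the red points be numbered in any order, and let $R\ge1$. Set $\psi(t)=t^pI_{\{t>R\}}$. There is a connected $\kappa$-factor $H'$ with
\[
\cost(H')-\cost(H)\les R^p\frac n\kappa+\sum_{i<n}\psi(|X_i-X_{i+1}|)+\sum_{(i,j)\in H}\psi(|X_i-Y_j|).
\]
\end{lemma}

\begin{proof}
A connected $\kappa$-regular bipartite graph has no bridge, as one sees by counting modulo $\kappa$ the edges on one side of it. For $i=1,\dots,n-1$ in turn, if $i$ and $i+1$ lie in different components of the current graph, choose surviving edges $(i,j)$ and $(i+1,j')$ of $H$ and replace them by $(i,j')$ and $(i+1,j)$. Such edges exist because each red vertex is used at most twice. The result is a $\kappa$-factor with one component fewer. Each component of $H$ has at least $\kappa$ red vertices, so there are at most $n/\kappa$ exchanges. The bound follows from the triangle inequality.
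\end{proof}

\subsection{Reflections}
Let $\Gamma$ be the group generated by the reflections in the faces of $Q$. We identify functions on $Q$ with $\Gamma$-invariant functions on $\R^d$, and set
\[
\mu=\sum_{i}\sum_{\gamma\in\Gamma}\delta_{\gamma X_i},\qquad\nu=\sum_{j}\sum_{\gamma\in\Gamma}\delta_{\gamma Y_j}.
\]
Both measures have mean $\lambda$. Note that $|x-y|\le|x-\gamma y|$ for $x,y\in Q$, and that a set of diameter less than $L$ meets at most $2^d$ of the cubes $\gamma Q$.

For $k\in\frac\pi L\N_0^d$, let $\chi_k$ be the multiple of $\prod_i\cos(k_ix_i)$ with $\|\chi_k\|_2=1$. These functions form an orthonormal basis of $L^2(Q)$, with $|\chi_k|\les L^{-d/2}$ and $|\nabla\chi_k|\les L^{-d/2}|k|$. Convolution with a radial measure multiplies $\chi_k$ by the Fourier transform of the measure at $k$. In particular $S\chi_k=\hs(k)\chi_k$. With $\langle k\rangle=1+|k|$ and $[k]=\min\{1,|k|\}$, the standard bounds on Bessel functions give
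\begin{equation}\label{eq:bessel}
|\hs|+|\nabla\hs|\les\langle k\rangle^{-\frac{d-1}2},\qquad|\hat b|+|\nabla\hat b|\les\langle k\rangle^{-\frac{d+1}2},\qquad1-\hs^2\sim[k]^2 .
\end{equation}

\subsection{Concentration inequalities}
In this subsection and in Sections \ref{sec:lin}, \ref{sec:box} and \ref{sec:deg}, we set $\ell=\log n$ and assume that
\begin{equation}\label{eq:H}
n\text{ is large},\qquad\kappa\ge\ell^{20},\qquad L\ge\kappa .
\end{equation}
The width of the critical shell and the final error will be
\[
w=\ell^2\kappa^{-1/2}\le\ell^{-8},\qquad\eps=\kappa w^{5/2}+\kappa/L=\ell^5\kappa^{-1/4}+\kappa/L .
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O_A(n^{-A})$ for every $A$, uniformly in the other parameters. This property is preserved by intersections of polynomially many events. All the variables whose expectations we compute under \eqref{eq:H} are bounded by a power of $n$, so the exceptional events are negligible.

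By Bernstein's inequality, for a fixed bounded function $f$, w.o.p.
\begin{equation}\label{eq:bern}
\Big|\int_Qf\,d(\nu-\lambda)\Big|\les\ell\sqrt\kappa\,\|f\|_2+\ell^2\|f\|_\infty .
\end{equation}
In particular, for $U\subseteq\R^d$ of diameter less than $L$, w.o.p.
\begin{equation}\label{eq:count}
\nu(U)=\lambda|U|+O\big(\ell\sqrt{\kappa|U|}+\ell^2\big).
\end{equation}
Here $f$ and $U$ may depend on the red points. The same holds with the colours exchanged. Thus w.o.p.\ each cell contains $\sim\kappa$ points of each colour.

\begin{lemma}\label{lem:bilinear}
Let $q$ be a cell, and let $K:Q^2\to\R$ satisfy $|K(x,y)|\les I_q(x)$ and $\sup_x\|K(x,\cdot)\|_2\les\ell$. For $\alpha\in\{\mu,\nu\}$, w.o.p.
\[
\Big|\iint_{Q^2}K(x,y)\,d(\mu-\lambda)(x)\,d(\alpha-\lambda)(y)\Big|\les\ell^5\kappa .
\]
\end{lemma}

\begin{proof}
We use the following consequence of the inequality of Gin\'e, Lata\l a and Zinn \cite[Section 3]{GLZ}. Let $Z_i$ be i.i.d., and let $f$ be bounded and symmetric with $\EE f(z,Z_1)=0$ for all $z$. There is a universal $C$ such that, for $t\ge1$, with probability at least $1-Ce^{-t}$,
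\[
\Big|\sum_{i\ne j}f(Z_i,Z_j)\Big|\le Ct^2\Big(n\|f(Z_1,Z_2)\|_{L^2}+\sqrt n\sup_z\|f(z,Z_1)\|_{L^2}+\|f\|_\infty\Big).
\]
Let $\bar K$ be obtained by centring $K$ in both variables. The integral equals $\sum_{i,j}\bar K(X_i,V_j)$, where $V=X$ or $V=Y$. Since $|\bar K(x,y)|\les I_q(x)+L^{-d}$, the diagonal terms contribute $O(\mu(q)+\lambda)=O(\kappa)$. To the other terms we apply the inequality, after symmetrization, with $Z_i=(X_i,Y_i)$ and $t=\ell^2$. The three quantities in the bracket are $O(\kappa\ell)$, $O(\sqrt\kappa\ell)$ and $O(1)$.
\end{proof}

\section{The linearized problem}\label{sec:lin}

\subsection{The potentials}
Fix a smooth radial probability density $\eta$ supported in the unit ball $B$, and set
\[
g=I_B*\big(\kappa^d\eta(\kappa\,\cdot)\big),\qquad m(k)=\hat b(k)\hat\eta(k/\kappa),
\]
so that $\hat g=\omega m$. The smoothing only serves to make our fields Lipschitz. The relative excess degrees are
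\[
\xi=\kappa^{-1}g*\nu-1,\qquad\zeta=\kappa^{-1}g*\mu-1 .
\]
They have zero average on $Q$. Hence \eqref{eq:lin} has the solution with zero averages
\[
u=-(1-S^2)^{-1}(\xi-S\zeta),\qquad v=-(1-S^2)^{-1}(\zeta-S\xi).
\]
We set $h(x,y)=u(x)+v(y)$. These functions do not depend on $p$.

If $d\ge3$, let $\tilde u,\tilde v$ be obtained from $u,v$ by deleting the modes with $|k|\le w$. This truncation will allow us to use the potentials of several boxes together. If $d=2$, put $\tilde u=u$ and $\tilde v=v$.

\begin{lemma}\label{lem:fields}
With overwhelming probability, the following hold for all $x,y\in\R^d$.
\begin{itemize}
\item[(i)] If $|x-y|\le2$, then $|h(x,y)|\le w/4$ and $|\tilde u(x)+\tilde v(y)-h(x,y)|\le w^{3/2}$.
\item[(ii)] If $|x-y|\le2w$, then $|u(x)-u(y)|+|v(x)-v(y)|\le w^{3/2}$.
\item[(iii)] If $d\ge3$, then $|\tilde u(x)|+|\tilde v(x)|\les\kappa^{-1/4}$.
\item[(iv)] If $|x-y|>2$, then $|\tilde u(x)+\tilde v(y)|\le T(x,y)/2$.
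\end{itemize}
\end{lemma}

\begin{proof}
Let
\[
g_x=\sum_{\gamma}g(x-\gamma\,\cdot)-\omega L^{-d}=\omega\sum_{k\ne0}m(k)\chi_k(x)\chi_k .
\]
Then $\|g_x\|_\infty\les1$ and $\kappa\xi(x)=\int_Qg_x\,d(\nu-\lambda)$. Consequently
\begin{equation}\label{eq:rep}
\kappa h(x,y)=-\int_QF_{x,y}\,d(\nu-\lambda)-\int_QF_{y,x}\,d(\mu-\lambda),
\end{equation}
where
\[
F_{x,y}=(1-S^2)^{-1}(g_x-Sg_y)=\omega\sum_{k\ne0}\frac{m(k)}{1-\hs(k)^2}\big(\chi_k(x)-\hs(k)\chi_k(y)\big)\chi_k .
\]
For $|x-y|\le2$ we have $|\chi_k(x)-\hs(k)\chi_k(y)|\les L^{-d/2}[k]$. Write $\sum'$ for $L^{-d}\sum_{k\ne0}$. By \eqref{eq:bessel},
\[
\|F_{x,y}\|_2^2\les{\sum}'\langle k\rangle^{-d-1}[k]^{-2},\qquad\|S^2F_{x,y}\|_\infty\les{\sum}'\langle k\rangle^{-\frac{3d-1}2}[k]^{-1}\les1 .
\]
Since $F_{x,y}=g_x-Sg_y+S^2F_{x,y}$, we obtain, for $|x-y|\le2$,
\begin{equation}\label{eq:F}
\|F_{x,y}\|_\infty\les1,\qquad\|F_{x,y}\|_2^2\les\begin{cases}\ell&\text{if }d=2,\\1&\text{if }d\ge3.\end{cases}
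\end{equation}

Each quantity in (i)--(iii) has a representation like \eqref{eq:rep}. If its two kernels are $O(1)$ in the supremum norm and $O(N)$ in $L^2$, then by \eqref{eq:bern} it is $O(Nw/\ell+w^2/\ell^2)$ w.o.p. The rapid decay of $\hat\eta$ shows that all kernels and fields have Lipschitz constants bounded by a power of $n$. A union bound over a fine net therefore makes the estimates uniform in $x$ and $y$. It remains to bound the kernels.

The bound on $h$ follows from \eqref{eq:F}. If $d\ge3$, the part of $F_{x,y}$ with $|k|\le w$ is bounded, and its squared $L^2$ norm is $\les\sum'I_{\{|k|\le w\}}|k|^{-2}\les w$. This proves (i).

The kernels in (ii) are differences of two kernels covered by \eqref{eq:F}, hence bounded. Their squared $L^2$ norms are
\[
\les{\sum}'\langle k\rangle^{-d-1}[k]^{-4}\min\{1,w^2|k|^2\}\les w^2\ell+w\les w .
\]

The kernels in (iii) are, up to sign, $A_x=(1-S^2)^{-1}\tilde g_x$ and $SA_x$, where $\tilde g_x$ is $g_x$ without the modes $|k|\le w$. We have
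\[
\|A_x\|_2^2\les{\sum}'I_{\{|k|>w\}}\langle k\rangle^{-d-1}[k]^{-4}\les w^{-1}.
\]
Moreover $A_x=\tilde g_x+S^2A_x$ is bounded, because $\sum'\langle k\rangle^{-(3d-1)/2}[k]^{-2}\les1$ for $d\ge3$. As $\sqrt w/\ell=\kappa^{-1/4}$, this proves (iii).

Finally, $T(x,y)\ge|x-y|/(2s)$ when $|x-y|>2$. For $d\ge3$, (iv) thus follows from (iii). For $d=2$, (i) gives $|u(x)-u(x')|\le w/2$ whenever $|x-x'|\le2$. Chaining along a segment yields $|h(x,y)|\le w|x-y|$ for $|x-y|>2$, and (iv) follows.
\end{proof}

\subsection{Energy and Gaussian limit}
Define
\[
G_{L,\kappa}=\frac\omega{L^d}\sum_{k\ne0}\frac{m(k)^2}{1-\hs(k)^2}.
\]

\begin{lemma}\label{lem:trace}
We have $-\kappa\,\EE[u(X_1)\xi(X_1)]=-\kappa\,\EE[v(Y_1)\zeta(Y_1)]=G_{L,\kappa}$. Moreover, as $n\to\infty$,
\[
G_{L,\kappa}=\begin{cases}G_d+O(\kappa^{-1}\log\kappa)&\text{if }d\ge3,\\ \log(L/\pi)+c_1+c_2+o(1)&\text{if }d=2.\end{cases}
\]
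\end{lemma}

\begin{proof}
The field $\xi$ is centred and independent of the red points, so the part of $u$ involving $\zeta$ does not contribute. Hence
\[
-\EE[u(X_1)\xi(X_1)]=L^{-d}\,\EE\int_Q\xi\,(1-S^2)^{-1}\xi .
\]
The $k$-th coefficient of $\xi$ has variance $\omega^2m(k)^2\lambda/\kappa^2=\omega m(k)^2/\kappa$. This gives the first identity, and the second is symmetric.

Let $d\ge3$. Since $|1-\hat\eta(k/\kappa)^2|\les\min\{1,|k|^2/\kappa^2\}$, replacing $m$ by $\hat b$ changes $G_{L,\kappa}$ by $O(1/\kappa)$. The gradient of $\hat b^2/(1-\hs^2)$ is $O(\langle k\rangle^{-d-1}[k]^{-3})$. Replacing each term by the average over $k+[0,\pi/L]^d$ therefore gives an error $O(L^{-1}\log L)$, and the missing cube at the origin contributes $O(L^{2-d})$. What remains is $\omega\pi^{-d}$ times the integral over the positive orthant, which is $G_d$.

Let $d=2$, so that $\hs=J_0(|k|)$ and $\hat b=2J_1(|k|)/|k|$. Subtract $2|k|^{-2}I_{\{|k|\le1\}}$ from the summand. This function contributes $\log(L/\pi)+c_1+o(1)$. The difference is $O(\langle k\rangle^{-3})$ uniformly in $\kappa$, and its contribution tends to $c_2$ by dominated convergence.
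\end{proof}

\begin{lemma}\label{lem:clt}
Let $d\ge3$ and $t\in\R$, and let $Z$ be as in Theorem \ref{thm:shape}. As $n\to\infty$,
\[
\EE\int\big(\sqrt\kappa\,h(X_1,X_1+z)-t\big)_+\,d\sigma(z)\to\EE[(Z-t)_+].
\]
\end{lemma}

\begin{proof}
Let $|x-y|=1$ and $F^J=\sum_{j<J}S^{2j}(g_x-Sg_y)$. Then
\[
\|F_{x,y}-F^J\|_2^2\les L^{-d}\sum_{k\ne0}\hs(k)^{4J}\langle k\rangle^{-d-1}[k]^{-2},
\]
which tends to zero if first $L\to\infty$ and then $J\to\infty$. If $x\in Q$ is at distance more than $2J+3$ from $\partial Q$, the reflections do not affect $F^J$. Plancherel's identity on $\R^d$ then gives
\[
\|F^J\|_2^2=\frac{\omega^2}{(2\pi)^d}\int m^2\Big(\frac{1-\hs^{2J}}{1-\hs^2}\Big)^2\big|1-\hs e^{ik\cdot(y-x)}\big|^2dk .
\]
The average of the last factor over the directions of $k$ is $1-\hs^2$. It follows that $\|F_{x,y}\|_2^2$ and $\|F_{y,x}\|_2^2$ tend to $\omega G_d$, uniformly for $x$ at distance at least $\sqrt L$ from $\partial Q$.

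Condition on $X_1=x$ for such an $x$. By \eqref{eq:rep} and \eqref{eq:F}, up to $O(\kappa^{-1/2})$, the variable $\sqrt\kappa\,h(x,y)$ is a sum of independent centred terms of size $O(\kappa^{-1/2})$. Their total variance tends to $2(\lambda/\kappa)\omega G_d=2G_d$, so Lindeberg's theorem applies. By \eqref{eq:F} the conditional second moments are bounded for all $x\in Q$, and the expectations converge.
\end{proof}

\section{Almost optimal factors on a cube}\label{sec:box}

\subsection{Threshold graphs}
A \emph{link} is a triple $e=(i,j,\gamma)$ with $|X_i-\gamma Y_j|\le2$. We regard it as an edge between $i$ and $j$, and set
\[
T_e=T(X_i,\gamma Y_j),\qquad g_e=g(X_i-\gamma Y_j),\qquad h_e=u(X_i)+v(Y_j).
\]
The degree of a vertex for a function on the links is the sum of this function over the links at that vertex. For instance, the degrees of $(g_e)$ are exactly $\kappa(1+\xi(X_i))$ and $\kappa(1+\zeta(Y_j))$. The \emph{shell} is the set
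\[
\cS=\{e:|T_e|\le w/2\}.
\]
By \eqref{eq:count}, w.o.p.\ each vertex has $O(\kappa)$ links, of which $O(\kappa w)$ satisfy $|T_e|\le2w$ and $\sim\kappa w$ belong to $\cS$.

The next two propositions are proved in Section \ref{sec:deg}.

\begin{proposition}\label{prop:count}
Let $\varphi:\R\to\R$ be $1$-Lipschitz with $|\varphi(0)|\le w$. With overwhelming probability, for every red point $x$ and every set $D$ which is either $\R^d$ or $\Gamma q$ for a cell $q$,
\begin{multline*}
\nu\{y\in D:\ |x-y|\le2,\ T(x,y)\le\varphi(h(x,y))\}\\
=\int_Dg(x-y)\,d\nu(y)+\kappa\int I_D(x+z)\,\varphi(h(x,x+z))\,d\sigma(z)+O(\kappa w^{3/2}).
\end{multline*}
The same holds with the colours exchanged.
\end{proposition}

\begin{proposition}\label{prop:repair}
Let $\theta\in[0,1]$ and $t\in[0,w]$, and define
\[
\rho^{\theta,t}_e=\tfrac12I_{\{T_e\le\theta h_e+t\}}+\tfrac12I_{\{T_e\le\theta h_e-t\}}-(1-\theta)g_e .
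\]
With overwhelming probability, there is a function $f^{\theta,t}$ supported on $\cS$ such that $|f^{\theta,t}|\le C_0\sqrt w$ and all degrees of $\rho^{\theta,t}-f^{\theta,t}$ equal $\theta\kappa$. The constant $C_0$ depends only on $d$ and $p$.
\end{proposition}

\subsection{The construction}

\begin{proposition}\label{prop:box}
There is an event $\mathcal A$ of overwhelming probability on which the conclusions of Lemma \ref{lem:fields} hold and there is a $\kappa$-factor $H$ with the following properties. Its edges have length $O(1)$, it satisfies $\gap(H)\les n\eps$ for the potentials $a_i=\tilde u(X_i)$, $a'_j=\tilde v(Y_j)$, and
\[
\EE[\cost(H)I_{\mathcal A}]=n\Big(\frac\kappa{1+s}+sG_{L,\kappa}+O(\eps)\Big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1. A fractional factor on the links.} Let $\tau=C_0\sqrt w\le1/2$ and
\[
\pi=(1-2\tau)(\rho^{1,0}-f^{1,0})+2\tau(\rho^{1,w}-f^{1,w}).
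\]
All degrees of $\pi$ equal $\kappa$, and $\pi_e\in[0,1]$ outside $\cS$. On $\cS$ we have $|T_e-h_e|\le3w/4$, so $\rho^{1,w}_e=1/2$. There $(1-2\tau)\rho^{1,0}+2\tau\rho^{1,w}$ lies in $[\tau,1-\tau]$, and again $\pi_e\in[0,1]$. Moreover
\begin{equation}\label{eq:close}
|\pi_e-I_{\{T_e\le h_e\}}|\les\sqrt w\,I_{\{|T_e|\le2w\}}.
\end{equation}
Thus the gap of $\pi$, for the potentials $u(X_i)$ and $v(Y_j)$, is a sum of $O(n\kappa w)$ terms of size $O(w^{3/2})$. Set
\[
P=\sum_iu(X_i)+\sum_jv(Y_j),\qquad\cD(\theta)=\theta\kappa P-\sum_e(\theta h_e-T_e)_+ .
\]
By \eqref{eq:dual},
\begin{equation}\label{eq:primal}
\sum_eT_e\pi_e=\cD(1)+O(n\eps).
\end{equation}

\step{Step 2. The dual value.} Since $\nu$ has mean $\lambda$,
\[
\EE[\cD(0)]=-n\lambda\int_B\frac{1-|z|^p}s\,dz=-\frac{n\kappa}{1+s}.
\]
For almost every $\theta$ we have $\cD'(\theta)=\kappa P-\sum_eh_eI_{\{T_e\le\theta h_e\}}$. Fix $\theta\in[0,1]$ and write
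\[
I_{\{T_e\le\theta h_e\}}=(\rho^{\theta,0}_e-f^{\theta,0}_e)+f^{\theta,0}_e+(1-\theta)g_e .
\]
We multiply by $h_e=u(X_i)+v(Y_j)$ and sum over $e$. The first term gives $\theta\kappa P$, the second $O(n\kappa w^{5/2})$, and the third is computed from the degrees of $(g_e)$. The multiples of $P$ cancel, and w.o.p.
\[
\cD'(\theta)=-(1-\theta)\kappa\Big(\sum_iu(X_i)\xi(X_i)+\sum_jv(Y_j)\zeta(Y_j)\Big)+O(n\eps).
\]
Taking expectations with Lemma \ref{lem:trace}, and then integrating in $\theta$, we get
\begin{equation}\label{eq:value}
\kappa n+s\,\EE[\cD(1)]=n\Big(\frac\kappa{1+s}+sG_{L,\kappa}+O(\eps)\Big).
\end{equation}

\step{Step 3. Removing the reflections.} The matrix $\big(\sum_\gamma\pi_{(i,j,\gamma)}\big)_{ij}$ has row and column sums $\kappa$ and is supported on pairs at distance at most $2$, but near $\partial Q$ its entries may exceed $1$. Partition $Q$ into congruent blocks of side in $[3,4]$. By \eqref{eq:count}, w.o.p.\ each block contains between $\kappa$ and $O(\kappa)$ red points. In each block touching $\partial Q$, replace the rows of its red points by their average. Row and column sums are unchanged, and the new entries are at most $1$ because each column sums to $\kappa$. We obtain a fractional factor $\bar\pi$ supported on pairs at distance $O(1)$.

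Only $O(n/L)$ rows are modified. By Lemma \ref{lem:fields}(i) and (iv), each of them contributes $O(\kappa)$ to $\sum T_e\pi_e$, to $\sum T_{ij}\bar\pi_{ij}$ and to $\gap(\bar\pi)$. In the other rows the links are the pairs at distance at most $2$, and the remaining pairs do not contribute to the gap, by (iv). Replacing $h_e$ by $a_i+a'_j$ changes a term of the gap by at most $w^{3/2}$, and by \eqref{eq:close} it does so only if $|T_e|\le2w$. Hence
\[
\gap(\bar\pi)\les n\eps,\qquad\cost(\bar\pi)=\kappa n+s\sum_eT_e\pi_e+O(n\eps).
\]
Let $H$ be a $\kappa$-factor in the support of $\bar\pi$ with $\cost(H)\le\cost(\bar\pi)$. Then $0\le\gap(H)\le\gap(\bar\pi)$, so $\cost(H)=\cost(\bar\pi)+O(n\eps)$. We conclude by \eqref{eq:primal} and \eqref{eq:value}.
\end{proof}

\section{Proof of the main results}\label{sec:main}

\subsection{The planar case}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
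Here $L^2=\pi n/\kappa$, so \eqref{eq:H} holds and $\eps\to0$. Let $H$ be given by Proposition \ref{prop:box} on $\mathcal A$, and be any $\kappa$-factor otherwise. On $\mathcal A$, every $\kappa$-factor costs at least $\cost(H)-O(n\eps)$. Together with Lemma \ref{lem:trace}, this proves the theorem without the connectedness constraint.

For the connected version, list the cells so that consecutive ones are adjacent, and number the red points in this order. Any $j$ given cells contain no red point with probability at most $e^{-c\kappa j}$. Two consecutive red points separated by $j$ empty cells are at distance $O(j+1)$. There are $O(n/\kappa)$ cells, so for a large constant $R$ Lemma \ref{lem:connect} gives a connected factor $H'$ with
\begin{equation}\label{eq:conn}
\EE[\cost(H')]\le\EE[\cost(H)]+O(n/\kappa).
\end{equation}
This completes the proof.
\end{proof}

\subsection{Reduction to boxes of polynomial size}

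\begin{lemma}\label{lem:strat}
Let $d\ge3$ and $\bar n=2^{-dK}n\ge1$, with $K\in\N_0$. Let $(X_i)_{i=1}^n$ be i.i.d.\ uniform in a cube of side $2^KL$, which is divided into boxes $Q_\alpha$ of side $L$. There are deterministic integers $n_\alpha$ with $|n_\alpha-\bar n|<1$, and random points $(\bar X_i)_{i=1}^n$, with the following properties. As a set, $(\bar X_i)$ is a union of independent uniform samples of size $n_\alpha$ in the boxes $Q_\alpha$. For every $a\ge1$,
\[
\Big(\frac1n\sum_i\EE|X_i-\bar X_i|^a\Big)^{1/a}\les_aL\,\bar n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Consider $N\ge2$ i.i.d.\ uniform points in a rectangle whose first side is $[0,l]$. Draw independently $\lfloor N/2\rfloor$ uniform numbers in $[0,l/2]$ and $\lceil N/2\rceil$ in $[l/2,l]$. Replace the $i$-th smallest first coordinate of the points by the $i$-th smallest of these numbers. The other coordinates are i.i.d.\ and independent of the first ones, so the new set is a union of independent uniform samples in the two halves. By the Dvoretzky--Kiefer--Wolfowitz inequality, both $i$-th order statistics are within $O_a(lN^{-1/2})$ of $li/N$ in $L^a$.

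Apply this operation recursively, cycling through the coordinates, until the boxes $Q_\alpha$ are reached. A rectangle with sides of order $2^jL$ contains $\sim2^{dj}\bar n$ points. By Minkowski's inequality, the quantity to be estimated is $\les_a\sum_{j\ge0}2^{j(1-d/2)}L\bar n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1. Coupling.} The rescaled cube has side $(\omega n/\kappa)^{1/d}\ge\kappa^3$. In this proof and the next we write this side as $2^KL$, with $\kappa^3\le L<2\kappa^3$. Apply Lemma \ref{lem:strat} independently to the two colours, with the same $n_\alpha$. Then dilate each box about its centre, together with its points, to the side $(n_\alpha/\lambda)^{1/d}$. This moves the points by $O(L/\bar n)$, and the slight overlaps it creates will not matter. We still denote the new points by $\bar X_i,\bar Y_j$, and write $\bar\cost$ and $\bar T_{ij}$ for the corresponding quantities. Since $\bar n=\lambda L^d$, for $a\ge1$ we have
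\begin{equation}\label{eq:move}
\Big(\frac1n\sum_i\EE\big[|X_i-\bar X_i|^a+|Y_i-\bar Y_i|^a\big]\Big)^{1/a}\les_a\kappa^{-1/2}L^{1-d/2}\le\kappa^{-2}.
\end{equation}
Let $H$ be any random $\kappa$-factor. By Minkowski's inequality, $(\EE[\cost(H)]/(\kappa n))^{1/p}$ and $(\EE[\bar\cost(H)]/(\kappa n))^{1/p}$ differ by $O(\kappa^{-2})$. Therefore
\begin{equation}\label{eq:transfer}
\EE[\cost(H)]=\EE[\bar\cost(H)]+O(n/\kappa)\quad\text{if either expectation is }O(\kappa n).
\end{equation}

\step{Step 2. Gluing the boxes.} Each box satisfies \eqref{eq:H}, with $n_\alpha$ in place of $n$ and
\[
w\sim\kappa^{-1/2}(\log\kappa)^2,\qquad\eps\sim\kappa^{-1/4}(\log\kappa)^5 .
\]
Call a box good if its event $\mathcal A$ occurs. In a good box we take the factor and the potentials of Proposition \ref{prop:box}. In a bad box we take any $\kappa$-factor and zero potentials. Let $H$ be the union of these factors. From now on, gaps refer to these potentials and to the points $\bar X_i,\bar Y_j$.

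The pairs in a bad box contribute at most a power of $\kappa$ to the cost and to the gap, which is negligible in expectation. All potentials are $O(\kappa^{-1/4})$ by Lemma \ref{lem:fields}(iii). A pair of points from different boxes thus contributes to $\gap(H)$ only if it is at distance at most $2$, and then it contributes $O(1)$. The expected number of such pairs is $O(n\kappa/L)$. Set $E_*=n(\kappa/(1+s)+sG_d)$. Proposition \ref{prop:box} and Lemma \ref{lem:trace} give
\begin{equation}\label{eq:glued}
\EE[\bar\cost(H)]=E_*+O(n\eps),\qquad\EE[\gap(H)]\les n\eps .
\end{equation}
The proof of \eqref{eq:conn} applies to $\bar\cost$, if the red points are numbered according to their cells before the dilations. It yields a connected factor $H'$ with $\EE[\bar\cost(H')]\le E_*+O(n\eps)$.

\step{Step 3. Conclusion.} Let $H_p$ be a minimizer for the original points, in either version of the problem. By \eqref{eq:transfer},
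\[
\EE[\cost(H_p)]\le\EE[\cost(H')]\le E_*+O(n\eps).
\]
On the other hand, $\bar\cost-s\gap$ takes the same value at $H_p$ and at $H$. By \eqref{eq:transfer} and \eqref{eq:glued},
\[
\EE[\cost(H_p)]=E_*+s\,\EE[\gap(H_p)]+O(n\eps).
\]
Since the gap is nonnegative, this proves the theorem, and also
\begin{equation}\label{eq:gapopt}
\EE[\gap(H_p)]\les n\eps\sim n\kappa w^{5/2}.\qedhere
\end{equation}
\end{proof}

\subsection{The minimizers}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
We keep the previous construction. For a pair in one box, write $h_{ij}=h(\bar X_i,\bar Y_j)$, where $h$ is the field of that box. Let $H^\circ$ be the set of the pairs in a common box such that
\[
|\bar X_i-\bar Y_j|\le2\quad\text{and}\quad|\bar X_i-\bar Y_j|^d\le1+h_{ij}.
\]
This graph does not depend on $p$. Hence (ii) follows from
\begin{equation}\label{eq:symdiff}
\EE\big[|H_p\triangle H^\circ|\big]\les n\kappa w^{5/4}\sim n\kappa^{3/8}(\log\kappa)^{5/2}.
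\end{equation}

To prove \eqref{eq:symdiff}, call a pair at distance at most $2$ \emph{exceptional} if it does not lie in a common good box, or if $|\bar T_{ij}-h_{ij}|\le w^{5/4}$. The expected number of pairs of the first kind is $O(n)$. That of the second kind is $O(n\kappa w^{5/4})$, by Proposition \ref{prop:count} with $\varphi(h)=h\pm2w^{5/4}$. For the other pairs at distance at most $2$, the three conditions
\[
(i,j)\in H^\circ,\qquad\bar T_{ij}\le h_{ij},\qquad\bar T_{ij}\le a_i+a'_j
\]
are equivalent. Indeed, the first one reads $\bar T_{ij}\le((1+h_{ij})^s-1)/s$, where the right-hand side is $h_{ij}+O(w^2)$, and $|a_i+a'_j-h_{ij}|\le w^{3/2}$. If such a pair lies in $H_p\triangle H^\circ$, it therefore contributes at least $w^{5/4}/2$ to $\gap(H_p)$. So does any edge of $H_p$ with $|\bar X_i-\bar Y_j|>2$. Now \eqref{eq:symdiff} follows from \eqref{eq:gapopt}.

For (i), let $t'=t/\sqrt\kappa$, and let $N$ be the number of edges of $H_p$ with $|X_i-Y_j|^d>1+t'$. By \eqref{eq:move} and Markov's inequality, the expected number of edges of $H_p$ with an endpoint moved by more than $1/\kappa$ is $O(n)$. For the other edges, the conditions $|X_i-Y_j|^d>1+t'$ and $\bar T_{ij}>t'$ can disagree only if $|\bar T_{ij}-t'|\les_t1/\kappa$, which holds for $O_t(n)$ pairs in expectation. We then replace $H_p$ by $H^\circ$, disregard the exceptional pairs, and add the links of each box with $\gamma\ne\mathrm{id}$, whose total expected number is $O(n\kappa/L)$. This gives
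\[
\EE[N]=\sum_\alpha\EE\big[\#\{\text{links $e$ of the box }\alpha:\ t'<T_e\le h_e\}\big]+o(n\sqrt\kappa).
\]
Apply Proposition \ref{prop:count} with $\varphi(h)=\max\{h,t'\}$ and with $\varphi=t'$, and subtract. The number of these links at a red point $x$ is w.o.p.
\[
\kappa\int(h(x,x+z)-t')_+\,d\sigma(z)+O(\kappa w^{3/2}).
\]
Since $\kappa w^{3/2}=o(\sqrt\kappa)$, Lemma \ref{lem:clt} concludes the proof.
\end{proof}

\section{Bounds for the degrees of threshold graphs}\label{sec:deg}

We return to a single cube under \eqref{eq:H}, and prove the two propositions stated in Section \ref{sec:box}.

\subsection{Counting the links at a vertex}
The threshold $h$ depends on the points that we want to count. We remove this dependence by showing that the points near one sphere have little influence on $h$.

\begin{proof}[Proof of Proposition \ref{prop:count}]
Only $O(1)$ sets $\Gamma q$ meet the ball $B(x,2)$, so it suffices to treat $D=\Gamma q$. We fix $q$ and a red point $x$, and take a union bound at the end. Let
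\[
\Sigma=\{y:|T(x,y)|\le2w\},\qquad U_\varphi=\{y\in D\cap\Sigma:T(x,y)\le\varphi(h(x,y))\}.
\]
By Lemma \ref{lem:fields}, $|\varphi(h(x,y))|\le5w/4$ on $B(x,2)$. The number to be estimated is therefore
\[
\nu(D\cap B(x,1))+\nu(U_\varphi)-\nu(U_0).
\]
The functions $g$ and $I_B$ differ on a set of volume $O(1/\kappa)$. By \eqref{eq:count}, the first term is $\int_Dg(x-y)\,d\nu(y)+O(\ell^2)$. It is thus enough to prove, for every admissible $\varphi$, that w.o.p.
\begin{equation}\label{eq:Uphi}
\nu(U_\varphi)=\kappa\int I_D(x+z)\big(\varphi(h(x,x+z))+2w\big)\,d\sigma(z)+O(\kappa w^{3/2}).
\end{equation}

\step{Step 1. Decoupling.} Let $A=Q\cap\Gamma\Sigma$, so that $|A|\sim|\Sigma|\sim w$. For $y\in\Sigma$, set
\[
h'(y)=h(x,y)+\frac1\kappa\int_AF_{x,y}\,d(\nu-\lambda).
\]
By \eqref{eq:rep}, $h'$ is measurable with respect to the $\sigma$-algebra $\mathcal G$ generated by the red points and by the blue points outside $A$. By \eqref{eq:F}, the function $I_AF_{x,y}$ is bounded and has $L^2$ norm $O(\sqrt w)$. As in Lemma \ref{lem:fields}, \eqref{eq:bern} and a net show that w.o.p.\ $|h'-h(x,\cdot)|\le w^{3/2}$ on $\Sigma$. Then $U^-\subseteq U_\varphi\subseteq U^+$, where
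\[
U^\pm=\{y\in D\cap\Sigma:T(x,y)\le\varphi(h'(y))\pm w^{3/2}\}
\]
are $\mathcal G$-measurable.

Given $\mathcal G$, the $N=\nu(A)$ remaining blue points are i.i.d.\ uniform in $A$. Hence $\nu(U^\pm)$ is a sum of $N$ i.i.d.\ variables with values in $[0,2^d]$ and mean $|U^\pm|/|A|$. By \eqref{eq:count}, $N=\lambda|A|+O(\ell\sqrt{\kappa w})$. Hoeffding's inequality then gives, w.o.p.,
\[
\nu(U^\pm)=\lambda|U^\pm|+O(\ell\sqrt{\kappa w})=\lambda|U^\pm|+O(\kappa w^{3/2}).
\]

\step{Step 2. The volumes.} Parametrize $y\in\Sigma$ by the direction $z$ of $y-x$ and by $T=T(x,y)\in[-2w,2w]$. Since $|x-y|^d=(1+sT)^{1/s}$, we have
\[
\lambda\,dy=\kappa(1+O(w))\,dT\,d\sigma(z).
\]
Also $|y-(x+z)|\le2w$, so Lemma \ref{lem:fields}(ii) gives $\varphi(h'(y))=\varphi(h(x,x+z))+O(w^{3/2})$.

Inside $B(x,2)$, the boundary of $D$ lies in $O(1)$ hyperplanes. Hence $I_D(y)=I_D(x+z)$, unless $x+z$ is within $2w$ of one of them. These directions have $\sigma$-measure $O(\sqrt w)$, so they contribute $O(\kappa w^{3/2})$ to $\lambda|U^\pm|$. Integrating in $T$ shows that $\lambda|U^\pm|$ equals the right-hand side of \eqref{eq:Uphi}.
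\end{proof}

\subsection{Correcting the degrees inside the shell}

\begin{proof}[Proof of Proposition \ref{prop:repair}]
Write $\rho=\rho^{\theta,t}$ and $\Delta=\kappa w^{3/2}$. Let $\theta\kappa+\delta_i$ and $\theta\kappa+\delta'_j$ be the red and blue degrees of $\rho$. For $\phi,\psi\in\R^n$, set
\[
\Lambda(\phi,\psi)=\sum_i\delta_i\phi_i-\sum_j\delta'_j\psi_j,\qquad\cE(\phi,\psi)=\sum_{(i,j,\gamma)\in\cS}|\phi_i-\psi_j| .
\]
We claim that w.o.p., for all $\phi$ and $\psi$,
\begin{equation}\label{eq:key}
|\Lambda(\phi,\psi)|\le C_0\sqrt w\,\cE(\phi,\psi).
\end{equation}
Assume this. Then $\Lambda$ is a linear functional of the vector $(\phi_i-\psi_j)_{e\in\cS}$, of norm at most $C_0\sqrt w$ with respect to the sum of the absolute values. By the Hahn--Banach theorem, $\Lambda(\phi,\psi)=\sum_{e\in\cS}f_e(\phi_i-\psi_j)$ with $|f|\le C_0\sqrt w$. Comparing coefficients shows that $f$ has degrees $\delta_i$ and $\delta'_j$, as required. We prove \eqref{eq:key} in four steps.

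\step{Step 1. Errors at the vertices.} Apply Proposition \ref{prop:count} with $\varphi(h)=\theta h\pm t$ and take the average. The terms in $\pm t$ cancel. The sum of $\rho$ over the links at $x=X_i$ with $\gamma Y_j\in D$ is therefore
\begin{equation}\label{eq:row}
\theta\int_Dg(x-y)\,d\nu(y)+\theta\kappa\int I_D(x+z)h(x,x+z)\,d\sigma(z)+O(\Delta).
\end{equation}
For $D=\R^d$ this is $\theta\kappa(1+\xi+u+Sv)(x)+O(\Delta)$. By \eqref{eq:lin} and the symmetry between the colours,
\begin{equation}\label{eq:local}
|\delta_i|+|\delta'_j|\les\Delta .
\end{equation}

\step{Step 2. Errors between the cells.} Consider the signed measure on $\R^d\times\R^d$
\begin{multline*}
M(dx,dy)=g(x-y)\big(\lambda\,\mu(dx)\,dy+\lambda\,dx\,\nu(dy)-\lambda^2dx\,dy\big)\\
+\lambda\kappa\,h(x,y)\,dx\,\sigma(dy-x).
\end{multline*}
Its first marginal is $\kappa\mu+\lambda\kappa(\xi+u+Sv)\,dx=\kappa\mu$, and likewise its second marginal is $\kappa\nu$. It is invariant under the diagonal action of $\Gamma$. Hence the numbers $M_{qq'}=M(q\times\Gamma q')$, indexed by pairs of cells, satisfy
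\begin{equation}\label{eq:marg}
\sum_{q'}M_{qq'}=\kappa\mu(q),\qquad\sum_qM_{qq'}=\kappa\nu(q').
\end{equation}
Let $\rho_{qq'}$ be the sum of $\rho$ over the links with $X_i\in q$ and $Y_j\in q'$. Both $\rho_{qq'}$ and $M_{qq'}$ vanish if $\operatorname{dist}(q,q')>2$. Summing \eqref{eq:row} over the red points of $q$, with $D=\Gamma q'$, we get
\begin{multline*}
\rho_{qq'}-\theta M_{qq'}=\theta\int_q\int_Dg(x-y)\,d(\nu-\lambda)(y)\,d(\mu-\lambda)(x)\\
+\theta\int_q\int I_D(x+z)\,\kappa h(x,x+z)\,d\sigma(z)\,d(\mu-\lambda)(x)+O(\kappa\Delta).
\end{multline*}
By \eqref{eq:rep}, the two integrals are made of three bilinear expressions as in Lemma \ref{lem:bilinear}. Their kernels are
\[
I_q(x)I_{q'}(y)\sum_\gamma g(x-\gamma y),\qquad I_q(x)\int I_D(x+z)F_{x,x+z}(y)\,d\sigma(z),
\]
and the latter with $F_{x+z,x}$ in place of $F_{x,x+z}$. The hypotheses of the lemma hold by \eqref{eq:F}. Since $\ell^5\le\Delta$, we obtain $|\rho_{qq'}-\theta M_{qq'}|\les\kappa\Delta$.

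Let $\Phi$ be a function with a constant value $\Phi_q$ on each cell, and put
\[
V(\Phi)=\sum_{\operatorname{dist}(q,q')\le2}|\Phi_q-\Phi_{q'}| .
\]
By \eqref{eq:marg},
\begin{equation}\label{eq:flux}
\big|\Lambda\big((\Phi(X_i))_i,(\Phi(Y_j))_j\big)\big|=\Big|\sum_{q,q'}(\rho_{qq'}-\theta M_{qq'})(\Phi_q-\Phi_{q'})\Big|\les\kappa\Delta\,V(\Phi).
\end{equation}

\step{Step 3. A Poincar\'e inequality on the shell.} If $|x-x'|\le1$, the unit spheres centred at $x$ and $x'$ share a $(d-2)$-dimensional sphere of radius at least $\sqrt3/2$. For a small constant $c$, its $cw$-neighbourhood has volume $\gtrsim w^2$, and on it $|T(x,\cdot)|$ and $|T(x',\cdot)|$ are at most $w/2$. Since $\kappa w^2=\ell^4$, \eqref{eq:count} shows that w.o.p., whenever $|X_i-X_{i'}|\le1$, there are $\gtrsim\kappa w^2$ pairs $(j,\gamma)$ such that $(i,j,\gamma)$ and $(i',j,\gamma)$ both belong to $\cS$.

The rest of the proof is deterministic. Fix $\phi,\psi$ and write $\cE=\cE(\phi,\psi)$. We sum the inequality $|\phi_i-\phi_{i'}|\le|\phi_i-\psi_j|+|\phi_{i'}-\psi_j|$ over all $i,i',j,\gamma$ as above. Each link of $\cS$ occurs $O(\kappa w)$ times, so
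\[
\sum_{|X_i-X_{i'}|\le1}|\phi_i-\phi_{i'}|\les\frac\cE w .
\]
Let $\Phi_q$ be the average of $\phi$ over the red points of $q$. Each cell contains $\sim\kappa$ red points, and points in equal or adjacent cells are within distance $1$. Hence
\begin{equation}\label{eq:poinc1}
\sum_i|\phi_i-\Phi(X_i)|\les\frac\cE{\kappa w},\qquad V(\Phi)\les\frac\cE{\kappa^2w}.
\end{equation}
For the second bound, cells at distance at most $2$ are joined by chains of $O(1)$ adjacent cells.

Every vertex has $\sim\kappa w$ links in $\cS$, and two given cells are joined by $O(\kappa^2w)$ such links. Therefore
\begin{equation}\label{eq:poinc2}
\begin{split}
\kappa w\sum_j|\psi_j-\Phi(Y_j)|&\les\sum_{(i,j,\gamma)\in\cS}\big(|\psi_j-\phi_i|+|\phi_i-\Phi(X_i)|+|\Phi(X_i)-\Phi(Y_j)|\big)\\
&\les\cE+\kappa w\sum_i|\phi_i-\Phi(X_i)|+\kappa^2w\,V(\Phi)\les\cE .
\end{split}
\end{equation}

\step{Step 4. Conclusion.} By \eqref{eq:local} and \eqref{eq:flux}, followed by \eqref{eq:poinc1} and \eqref{eq:poinc2},
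\[
|\Lambda(\phi,\psi)|\les\Delta\sum_i|\phi_i-\Phi(X_i)|+\Delta\sum_j|\psi_j-\Phi(Y_j)|+\kappa\Delta\,V(\Phi)\les\frac\Delta{\kappa w}\,\cE .
\]
As $\Delta/(\kappa w)=\sqrt w$, this is \eqref{eq:key}.
\end{proof}

\end{document}
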